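# Ill Conditioned Toeplitz Systems, Determinants and Resultants over the Integers in Subquadratic Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Toeplitz linear system of order $n$ can be solved in nearly linear arithmetic time. Even with small integer entries, however, its condition number can be exponential in $n$, and then the known algorithms need order $n^2$ bit operations. We give Monte Carlo algorithms that use $O(n^{1.85})$ bit operations, whatever the condition number. They apply to every nonsingular integer matrix given by a Toeplitz-like displacement generator of bounded length with $O(\log n)$-bit entries, and to right-hand sides with entries of that size. They return the solution vector with normwise relative error $n^{-O(1)}$, any prescribed entry of it exactly, and the exact determinant. In particular, the resultant of any two integer polynomials of degree $n$ with $O(\log n)$-bit coefficients can be computed in subquadratic time. For longer entries the cost grows nearly linearly with their length. The algorithms use fast matrix multiplication and make no genericity assumption.

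**Key Words:** Toeplitz matrices, Ill conditioned linear systems, Bit complexity, Additive preconditioning, Determinants, Resultants, Lattice reduction

## 1 Introduction

### 1.1 Ill conditioned structured systems and the quadratic barrier

Pan, Qian and Zheng [PQZ11] treat an ill conditioned system $A\mathbf x=\mathbf b$ by adding to $A$ a matrix of small rank. They solve with the better conditioned sum and recover $\mathbf x$ from the Sherman–Morrison–Woodbury (*SMW*) formula. This confines the ill conditioning to a small Schur complement, whose digits they obtain by iterative refinement. They measure their success in bit operations, and they single out ill conditioned structured matrices as an open challenge.

For a Toeplitz matrix each further digit of the Schur complement costs a pass over $n$ numbers. The total cost is therefore at least of order $n\log\kappa(A)$, where $\kappa(A)$ is the condition number. If the entries are $\tau$-bit integers, then $\log\kappa(A)$ can be of order $n\tau$. Exponential condition numbers are common in this class [BG05].

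Exact methods stop at the same point. The superfast algorithms of [BGY80], [M80] and [BA80], combined with Chinese remaindering or $p$-adic lifting [D82], use $\tilde O(n^2\tau)$ bit operations. Here $\tilde O$ hides polylogarithmic factors. This is nearly optimal if one wants the whole rational solution, which can have $n^2\tau$ bits. But an approximate solution, a single exact entry, and the determinant all have nearly linear size. I know of no earlier subquadratic algorithm that computes any of them for all inputs.

### 1.2 Subquadratic solution for any condition number

Fix $\omega$, $2<\omega<3$, such that $k\times k$ matrices with $b$-bit integer entries can be multiplied in $\tilde O(k^\omega b)$ bit operations. Write

$$\sigma=\frac{3-\omega}{5-\omega},\qquad \gamma=2-\frac{(3-\omega)^2}{5-\omega}<2. \tag{1.1}$$

One can take $\omega=2.372$ [ADV25], which gives $\gamma<1.85$. Let $Z$ denote the downshift matrix.

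**Theorem 1.1.** *Fix $\alpha$ and let $\tau\ge\log_2n$. Let an $n\times n$ matrix $A$ be given by $A-ZAZ^T=\sum_{i=1}^\alpha\mathbf g_i\mathbf h_i^T$, where the vectors $\mathbf g_i,\mathbf h_i$ have $\tau$-bit integer entries. There are Monte Carlo algorithms, each correct with probability at least $2/3$, for the following tasks.*

*(a) If $A$ is nonsingular and $\mathbf b$ has $\tau$-bit integer entries, compute $\tilde{\mathbf x}$ with $\|\tilde{\mathbf x}-A^{-1}\mathbf b\|\le2^{-L}\|A^{-1}\mathbf b\|$ in $\tilde O(n^\gamma\tau+nL)$ bit operations. The output is an integer vector times a power of two.*

*(b) If $A$ is nonsingular and $X,Y$ have $O(n^\sigma)$ columns and $\tau$-bit integer entries, compute $X^TA^{-1}Y$ exactly in $\tilde O(n^\gamma\tau)$ bit operations.*

*(c) Compute $\det A$ exactly in $\tilde O(n^\gamma\tau)$ bit operations.*

Toeplitz matrices have $\alpha=2$. Hankel matrices reduce to them by reversing the rows, and fixed-point inputs reduce to integer ones by scaling.

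### 1.3 Resultants of integer polynomials

A Sylvester matrix consists of two adjacent Toeplitz blocks and has $\alpha\le3$. Part (c) therefore improves the classical bound $\tilde O(n^2\tau)$ for resultants [S80], [GG13].

**Corollary 1.1.** *Let $f,g\in\mathbb Z[x]$ have degrees at most $n$ and $\tau$-bit coefficients, $\tau\ge\log_2 n$. Their resultant and the discriminant of $f$ can be computed by a Monte Carlo algorithm in $\tilde O(n^\gamma\tau)$ bit operations.*

### 1.4 The method

Let $s\approx n^\sigma$. The algorithms combine four steps.

1. A nonsingular integer matrix has a determinant of modulus at least one. So at most $s$ of its singular values are below $2^{-O(n\tau/s)}$. We remove them with a deterministic structured additive preconditioner of rank $O(s)$.
2. The resulting Schur complement may be needed to $n\tau$ bits. We compute random projections of the preconditioned inverse to only $O(n\tau/s)$ bits, $p$-adically. We take many digits per step and never form the corresponding digits of the solution vectors.
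3. Lattice reduction recovers these projections exactly. The preconditioning is what makes the relevant lattice vectors short.
4. For the determinant we apply additive preprocessing again, now at the primes that divide $\det A$. No integer is factored.

### 1.5 Related and further works

The closest earlier work is by Karpman, Pernet, Signargout and Villard [KPSV21]. They compute the minimal polynomial of a Toeplitz-like matrix over a field in $\tilde O(n^\gamma)$ *field operations*. The arrangement of baby and giant steps in Section 4, and with it the exponent $\gamma$, comes from their paper, which builds on [KV04] and [BJS08]. Here digits play the role of the powers of the indeterminate. This raises problems that are absent over a field: carries, real ill conditioning, and the lack of an integer analogue of fast matrix Padé approximation. In addition, a block projection sees only the largest invariant factors, whereas the determinant needs all of them. Sections 3–7 and the Appendix resolve these problems.

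Subquadratic resultant algorithms are known for generic bivariate polynomials over a field [V18], and nearly linear ones over a finite field [HL21]. Over the integers, nearly linear algorithms are known for norms in special Abelian number fields [B23].

Several other ideas are borrowed:

- Skipping over digits is the principle of Storjohann's high-order lifting [S05].
- Lattice reduction was used to reconstruct rational vectors in [BS11].
- Denominators of random solutions and random perturbations of small rank were used for determinants in [ABM99] and [EGV00].
- The Appendix follows the recursive reduction strategies of [NS16], [KEF21] and [RH23], and uses a variant of the "drop" of [RH23].

For general sparse systems, Kelner's recent bound [K26] is at least quadratic and grows with $\log\kappa$. The cost of small outlying singular values in general is listed as open in [A26, Problems 2.7 and 2.9].

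The results have clear limits. They are asymptotic, and no experiments are reported. They do not cover multilevel Toeplitz matrices. Whether the three tasks can be performed in nearly linear time, or deterministically in subquadratic time, remains open.

### 1.6 Organization of the paper

Section 2 collects definitions and basic results. Section 3 constructs the preconditioner. Sections 4 and 5 compute projections of its inverse, first modulo a prime power and then exactly. Section 6 proves parts (a) and (b) of Theorem 1.1, and Section 7 proves part (c). The Appendix proves the bound for lattice reduction.

## 2 Some definitions and basic results

### 2.1 Notation and the cost model

$\|\cdot\|$ is the Euclidean or spectral norm, and $|X|$ is the largest absolute value of an entry of $X$. The singular values are $\sigma_1\ge\dots\ge\sigma_n$. An integer or integer matrix is *short* if its entries have $O(\tau)$ bits. Constants may depend on $\alpha$ and $\omega$.

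For bounded $n$ Theorem 1.1 is immediate, so we assume that $n$ is large. *With high probability* means with probability $1-o(1)$ as $n\to\infty$, uniformly in the input. An algorithm that exceeds its time bound is stopped.

Throughout, $s$ is the power of two with $n^\sigma/2<s\le n^\sigma$. Since $\sigma<1/3$, equation (1.1) gives

$$n^2s^{\omega-3},\quad n^{(\omega+1)/2}s^{(\omega-1)/2},\quad n^2/s,\quad s^\omega n\ =\ O(n^\gamma). \tag{2.1}$$

Integer and polynomial multiplication, extended gcds, multiple modular reduction, Chinese remaindering and the reconstruction of a rational number take nearly linear time [GG13]. We use the following standard consequence.

**Fact 2.1.** *Let a result be defined from rational matrices of order $O(s)$ by a fixed number of sums, products, inversions and determinants. Suppose that the input and output entries have numerators and denominators of $O(n\tau)$ bits. Suppose also that only $O(n\tau)$ primes divide an input denominator or make an inverted matrix singular. Then the result can be computed in $\tilde O(s^\omega n\tau)$ bit operations.*

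Indeed, evaluate the expression modulo the first $O(n\tau)$ primes, skip the bad ones, and reconstruct each entry.

### 2.2 Toeplitz-like matrices

Let $Z(\mathbf v)$ be the lower triangular Toeplitz matrix with first column $\mathbf v$. Write $\Delta(A)=A-ZAZ^T$. A *generator of length $\alpha$* is a representation $\Delta(A)=\sum_{i=1}^\alpha\mathbf g_i\mathbf h_i^T$, or equivalently $A=\sum_iZ(\mathbf g_i)Z(\mathbf h_i)^T$ [P01]. It allows us to multiply $A$ or $A^T$ by a vector with $2\alpha$ polynomial products.

The identities

$$ZA-AZ=ZA\mathbf e_n\mathbf e_n^T-\Delta(A)Z, \tag{2.2}$$

$$\Delta(A)=A\mathbf e_1\mathbf e_1^T-(ZA-AZ)Z^T \tag{2.3}$$

convert between generators and factorizations of the commutator $ZA-AZ$. Each conversion adds one to the length.

We call a matrix *short Toeplitz-like* if it is given by a short integer generator of bounded length. This class is closed under sums and transposition. It is closed under products as well, by (2.2), (2.3) and the product rule for commutators. It contains $\operatorname{diag}(I_s,O)$ and all short Toeplitz matrices. Hence it contains $YX^T$ for short $n\times s$ Toeplitz matrices $X$ and $Y$.

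### 2.3 Multiplication by a block of vectors

**Lemma 2.1** [BJS08]. *A matrix with a short generator of length $O(s)$ can be multiplied by a short $n\times s$ matrix in $\tilde O(s^{\omega-1}n\tau)$ bit operations.*

*Proof.* We recall the argument to show that it works over $\mathbb Z$. We may assume that the length is $s$ and that $n$ is a power of two. After reversals of coefficients, the task is to compute $\mathbf y^T(\mathbf z\mathbf f^T\bmod\lambda^n)$ for three columns of $s$ polynomials of degree less than $n$.

More generally, consider $\mathbf y^T(UW\bmod\lambda^\nu)$, where $U$ is $s\times k$, $W$ is $k\times s$, and both have degree less than $\nu=n/k$. Splitting them into low and high halves gives

$$UW\bmod\lambda^\nu=U_0W_0+\lambda^{\nu/2}\left((U_0\mid U_1)\binom{W_1}{W_0}\bmod\lambda^{\nu/2}\right).$$

Cut $\mathbf y^T$ into a $k\times s$ matrix $\hat Y$ of degree less than $\nu$. The product $(\hat YU_0)W_0$ costs $\tilde O(sk^{\omega-1}\nu\tau)$, which is within the bound for $k\le s$. The second term is the same problem with $k$ doubled. At $k=s$, multiply directly. □

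### 2.4 Recursive elimination in finite precision

For an integer $m\ge2$ let $\mathbb Q_m=\prod_{p\mid m}\mathbb Q_p$ and $\mathbb Z_m=\prod_{p\mid m}\mathbb Z_p$. We give $\mathbb Q_m$ the submultiplicative norm $|x|=\inf\{m^k:m^kx\in\mathbb Z_m\}$. We store its elements as members of $\mathbb Z[1/m]$, rounded modulo a power of $m$.

The next lemma is a version of the algorithm of [M80], [BA80] that needs no compression of generators (cf. [JM10]).

**Lemma 2.2.** *Let $A$ be given by a generator of bounded length.*

*(a) Over $\mathbb Z/p^k$, one can either find that a leading minor of $A$ is not a unit or compute a generator of bounded length for $A^{-1}$. The cost is $\tilde O(nk\log p)$ bit operations.*

*(b) Over $\mathbb R$ or $\mathbb Q_m$, suppose that the generator and the inverses of all leading blocks have entries of norm at most $\Lambda$. Assume $\Lambda\ge n$, and also $\Lambda\ge m$ in the second case. Then in $\tilde O(n(\log\Lambda+L))$ bit operations one can compute a generator of bounded length for a matrix within $2^{-L}$ of $A^{-1}$. One also obtains $n$ pivots with product $(1+\eta)\det A$, $|\eta|\le2^{-L}$. The pivots and their inverses have norm $\Lambda^{O(1)}$.*

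*Proof.* Partition $A$ into $2\times2$ blocks of nearly equal sizes and let $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$. Put

$$E=(-A_{21}A_{11}^{-1}\mid I),\qquad F=\binom{-A_{11}^{-1}A_{12}}{I},\qquad\hat Z=\operatorname{diag}(Z,Z).$$

Then $EA=(O\mid S)$ and $AF=\binom OS$, so

$$ZS-SZ=E(\hat ZA-A\hat Z)F,\qquad ZA^{-1}-A^{-1}Z=-A^{-1}(ZA-AZ)A^{-1}. \tag{2.4}$$

Note that $\hat Z$ differs from $Z$ in one entry.

Given a generator of length $\alpha$, truncate it and invert $A_{11}$ recursively. From (2.2)–(2.4) obtain a generator of $S$ of length at most $\alpha+4$, and invert $S$ recursively. Finally obtain a generator of $A^{-1}$ of length at most $\alpha+2$, applying $A^{-1}$ and $A^{-T}$ to vectors by block elimination.

Each new generator vector comes from a bounded number of matrix-by-vector products. All lengths are $O(\log n)$. The only divisions are by the $n$ scalar pivots, which are the ratios of consecutive leading minors. This proves (a).

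For (b), call a matrix *$\Gamma$-regular* if the matrix itself, the inverses of its leading blocks and the Schur complements of these blocks have entries of norm at most $\Gamma$. The input is $\Gamma$-regular for $\Gamma=\Lambda^{O(1)}$, and $A_{11}$ and $S$ inherit the property. By the Neumann series, a perturbation of size $(n\Gamma)^{-c}$, for a suitable constant $c$, leaves a $\Gamma$-regular matrix $2\Gamma$-regular.

As long as the errors are this small, every matrix in the recursion is $2n\Gamma$-regular. The generators then grow by a factor $\Lambda^{O(1)}$ per level, so all numbers have norm $\Lambda^{O(\log n)}$.

Regard the stored generator passed to a call as exact. For calls of order at most $2^j$, let $\epsilon_j$ bound both the error of the inverse and the relative error of the product of the pivots. Let $u$ be the absolute rounding error. The computed $S$ is within $\Lambda^{O(\log n)}(\epsilon_{j-1}+u)$ of the true one. Its inverse, its determinant and the final generator inherit errors of the same form. Thus

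$$\epsilon_j\le\Lambda^{O(\log n)}(\epsilon_{j-1}+u).$$

The choice $u=2^{-L}\Lambda^{-O(\log^2n)}$ gives the required accuracy, and by induction it justifies the assumption of small errors. In $\mathbb Q_m$ a pivot is inverted by solving one linear congruence, which needs no factorization of $m$. □

### 2.5 Lattices

Let $\lambda_i(\mathcal L)$ be the successive minima of a lattice $\mathcal L$ of full rank in $\mathbb R^r$, and let $\mathcal L^*$ be its dual. We use the transference bound $\lambda_r(\mathcal L)\lambda_1(\mathcal L^*)\le r$ of [B93]. An upper triangular matrix $R$ with positive diagonal is *size-reduced* if $|R_{ij}|\le R_{ii}/2$ for $i<j$.

**Theorem 2.1.** *Let $r$ be a sufficiently large power of two and let $\beta\ge r^2$. Let $\mathcal L\subseteq\mathbb Z^r$ be generated by the columns of a size-reduced triangular matrix with $O(\beta)$-bit entries. Then in $r^{3+o(1)}\tilde O(\beta)$ bit operations one can compute a basis of $\mathcal L$ whose $i$th vector has norm at most $r2^\beta\lambda_i(\mathcal L)$, for every $i$.*

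The proof is in the Appendix.

## 3 Derandomized additive preconditioning

Let $A$ be nonsingular and short Toeplitz-like. By (2.2) we can write $ZA-AZ=GH^T$, where $G$ and $H$ are short, have a bounded number of columns, and $\mathbf e_n$ is a column of $H$. Define

$$V=\big(H\mid Z^TH\mid\dots\mid(Z^T)^{s-1}H\big),\qquad M=A^TA+VV^T. \tag{3.1}$$

Up to the order of its columns, $V$ consists of a bounded number of $n\times s$ Toeplitz blocks. Hence $M$ is short Toeplitz-like. It is also positive definite.

**Theorem 3.1.** $\|M^{-1}\|\le2^{O(n\tau/s)}$.

*Proof.* Let $\mathbf x$ be a unit eigenvector for the least eigenvalue $\epsilon^2$ of $M$. Then $\|A\mathbf x\|\le\epsilon$ and $\|V^T\mathbf x\|\le\epsilon$. In particular, the last $s$ entries of $\mathbf x$ form a vector of norm at most $\epsilon$. From $AZ^{j+1}\mathbf x=ZAZ^j\mathbf x-GH^TZ^j\mathbf x$ we get

$$\|AZ^j\mathbf x\|\le(1+s\|G\|)\epsilon,\qquad0\le j\le s. \tag{3.2}$$

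Next we show that these $s+1$ shifts of $\mathbf x$ are far from dependent. Identify vectors with polynomials in $\lambda$. For $\deg f<2n$ and $\rho\in\mathbb C$,

$$\|(\lambda-\rho)f\|\ge\max\{1,|\rho|\}\,\|f\|/(2n).$$

Indeed, $f$ is recovered from $(\lambda-\rho)f$ by convolution with at most $2n$ terms of a geometric series. We use powers of $\rho$ if $|\rho|\le1$ and negative powers of $\rho$ otherwise.

Let $c$ be a real polynomial of degree at most $s$ whose coefficients have 1-norm one. Its Mahler measure is at least $2^{-s}$. Applying the last bound to each linear factor of $c$ gives $\|c\,\mathbf x\|\ge(4n)^{-s}$. The terms of degree at least $n$ in this product involve only the last $s$ entries of $\mathbf x$. Therefore

$$\|c(Z)\mathbf x\|\ge(4n)^{-s}-\epsilon.$$

If $\epsilon>(4n)^{-s}/2$ we are done, since $s\log n\le n\tau/s$. Otherwise the vectors $c(Z)\mathbf x$ span a space of dimension $s+1$, and (3.2) gives

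$$\sigma_{n-s}(A)\le2(4n)^s(1+s\|G\|)\epsilon.$$

On the other hand, $1\le|\det A|\le\|A\|^{n-s-1}\sigma_{n-s}(A)^{s+1}$. Thus $\sigma_{n-s}(A)\ge\|A\|^{-n/s}$, and the theorem follows. □

## 4 Lifting with giant steps

Choose a random prime $p\le(n\tau)^4$. The leading minors of $M$ are positive and have $O(n^2\tau)$ bits in all. So with high probability $p$ divides none of them. We assume this from now on, and Lemma 2.2(a) then inverts $M$ modulo any power of $p$.

Let $P$ be the least power of $p$ above $2^{s\tau}$. For large $n$ it exceeds every short bound that occurs below.

### 4.1 A giant step

A step of Dixon's lifting with modulus $P$ replaces a residual $R$ by $(R-MQ)/P$, where $Q\equiv M^{-1}R\pmod P$. For an $n\times s$ residual, $Q$ has about $ns^2\tau$ bits. The next lemma finds the new residual without forming $Q$.

**Lemma 4.1.** *Fix a short integer $\rho\ge n|M|+1$. After a precomputation of cost $\tilde O(ns\tau)$, the following can be done in $\tilde O(s^{\omega-1}n\tau)$ bit operations. Given an integer $n\times s$ matrix $R$ with $|R|\le\rho$, compute an integer matrix $R'$ such that*

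$$|R'|\le\rho,\qquad R=MQ+PR'\ \text{ for an integer matrix $Q$ with }|Q|\le2P.$$

*Proof.* By Lemma 2.2(a), compute integer vectors $\mathbf y_i,\mathbf z_i$ with entries in $[0,P)$ such that $\sum_iZ(\mathbf y_i)Z(\mathbf z_i)^T\equiv M^{-1}\pmod P$. Expand $\mathbf y_i=\sum_\mu2^{\tau\mu}\mathbf y_{i\mu}$ into $O(s)$ vectors of $\tau$-bit digits. Let $\mathbf z_{i\mu}$ be the entrywise fractional part of $2^{\tau\mu}\mathbf z_i/P$, and put

$$\Theta=\sum_{i,\mu}Z(\mathbf y_{i\mu})Z(\mathbf z_{i\mu})^T.$$

Then $P\Theta$ is an integer matrix congruent to $M^{-1}$ modulo $P$.

Truncate the vectors $\mathbf z_{i\mu}$ to $O(\tau)$ bits. The truncations are windows of the binary expansions of the vectors $\mathbf z_i/P$, so all of them cost $\tilde O(ns\tau)$. We keep enough bits that the resulting matrix $\tilde\Theta$ satisfies $|(\tilde\Theta-\Theta)R|\le1/(4n|M|)$ whenever $|R|\le\rho$. Up to scaling, $\tilde\Theta$ has a short generator of length $O(s)$.

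Compute $\tilde\Theta R$ by Lemma 2.1 and split it into its integer part $N$ and fractional part $F$. For the analysis only, put $Q=P(\Theta R-N)$. This is an integer matrix with $Q\equiv M^{-1}R\pmod P$ and $|Q|\le2P$. Hence $R'=(R-MQ)/P$ is integral, and

$$|R'+MF|=\big|R/P+M(\tilde\Theta-\Theta)R\big|\le\rho/P+1/4<1/2.$$

So $R'$ is obtained by rounding $-MF$, and $|R'|\le n|M|+1/2\le\rho$. □

### 4.2 Projections of the inverse modulo a prime power

**Theorem 4.1.** *Let $X,Y$ be short $n\times s$ matrices and let $\beta=\Theta(n\tau/s)$. In $\tilde O(n^\gamma\tau)$ bit operations one can compute $X^TM^{-1}Y$ modulo a power $q$ of $p$ with $2^{4\beta}<q\le2^{O(\beta)}$.*

*Proof.* Put $a=\lceil\sqrt{n/s^3}\,\rceil$. Let $k$ be least such that $q=P^{ak}>2^{4\beta}$. Then $ak=O(n/s^2)$ and $k=O(\sqrt{n/s})$.

Starting from $R_0=Y$, apply Lemma 4.1 $ak$ times to obtain $R_j=MQ_j+PR_{j+1}$. This costs $\tilde O(n^2s^{\omega-3}\tau)$. The matrices $\bar Q_i=\sum_{j<a}P^jQ_{ia+j}$ satisfy

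$$M\bar Q_i=R_{ia}-P^aR_{(i+1)a},\qquad|\bar Q_i|\le4P^a,\qquad X^TM^{-1}Y\equiv\sum_{i<k}P^{ai}X^T\bar Q_i\pmod q.$$

It remains to find the matrices $X^T\bar Q_i$. Compute $W=X^TM^{-1}\bmod P^{a+1}$ by Lemma 2.2(a) and $s$ matrix-by-vector products. Its entries have $O(\sqrt{n/s}\,\tau)$ bits, so this costs $\tilde O(n\sqrt{ns}\,\tau)$. We have

$$X^T\bar Q_i\equiv WR_{ia}-P^aWR_{(i+1)a}\pmod{P^{a+1}}.$$

This congruence determines $X^T\bar Q_i$, because $|X^T\bar Q_i|\le4n|X|P^a<P^{a+1}/2$.

Split $W$ into $\tau$-bit digits and stack them. Then all the matrices $WR_{ia}$ come from one product of short matrices of sizes $O(\sqrt{ns})\times n$ and $n\times O(\sqrt{ns})$. Cut into square blocks, this product costs

$$\tilde O\big(\sqrt{n/s}\,(ns)^{\omega/2}\tau\big)=\tilde O\big(n^{(\omega+1)/2}s^{(\omega-1)/2}\tau\big).$$

This also covers the cost of $W$. Now apply (2.1). □

## 5 Exact projections of the inverse

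The entries of $X^TM^{-1}Y$ can have order $n\tau$ bits, and Theorem 4.1 supplies only a $1/s$ fraction of that precision. We now show that this suffices.

### 5.1 Random vectors in the cokernel

**Lemma 5.1.** *Let $F$ be a nonsingular integer $n\times n$ matrix and let $N\ge n^4|F|$. If $\mathbf y$ is uniform in an integer translate of $\{1,\dots,N\}^n$, then its class in $\mathbb Z^n/F\mathbb Z^n$ is within total variation distance $n^{-2}$ of uniform.*

*Proof.* Every class has a representative in $F[0,1)^n$, with entries of modulus at most $n|F|$. Adding such a vector changes the law of $\mathbf y$ by at most $n^2|F|/N$. Adding the representative of an independent uniform class makes the class of the sum uniform. □

**Lemma 5.2.** *Let $g_1,\dots,g_s$ be independent uniform elements of a finite abelian group $\mathcal G$. With probability at least $1-2^{-s}$, the lattice $\mathcal R=\{\mathbf u\in\mathbb Z^s:\sum_iu_ig_i=0\}$ satisfies $\lambda_s(\mathcal R)\le6s|\mathcal G|^{1/s}$.*

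*Proof.* Modulo $\mathbb Z^s$, the vectors of $\mathcal R^*$ are the vectors $(\chi(g_i))_{i=1}^s$ for the characters $\chi:\mathcal G\to\mathbb Q/\mathbb Z$. Put $\epsilon=|\mathcal G|^{-1/s}/6$. A nonzero dual vector of norm below $\epsilon$ must come from a character of order greater than $1/\epsilon$.

For such a character, each $\chi(g_i)$ lies within $\epsilon$ of zero with probability at most $3\epsilon$. Therefore $\lambda_1(\mathcal R^*)<\epsilon$ with probability at most $|\mathcal G|(3\epsilon)^s=2^{-s}$. Apply the transference bound. □

### 5.2 Reconstruction

**Theorem 5.1.** *For any short matrices $X_0,Y_0$ with $O(s)$ columns, one can compute $X_0^TM^{-1}Y_0$ exactly, with high probability, in $\tilde O(n^\gamma\tau)$ bit operations.*

*Proof.* By splitting and padding we may assume that there are exactly $s$ columns. Draw $X_1,Y_1$ with independent entries uniform in $\{1,\dots,N\}$, for a short $N\ge n^4|M|$. By bilinearity it suffices to compute $K=X^TM^{-1}Y$ for the four choices $X\in\{X_1,X_1+X_0\}$ and $Y\in\{Y_1,Y_1+Y_0\}$.

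Apply Lemmas 5.1 and 5.2 to the columns of $Y$ in the group $\mathbb Z^n/M\mathbb Z^n$, which has order $2^{O(n\tau)}$. With high probability there are $s$ independent integer vectors $\mathbf u$ of norm $2^{O(n\tau/s)}$ for which $M^{-1}Y\mathbf u$ is integral. For these vectors $K\mathbf u$ is integral too, and by Theorem 3.1 it also has norm $2^{O(n\tau/s)}$. The same argument applies to $X$ and $K^T$.

Hence for a fixed $\beta=\Theta(n\tau/s)$ with $\beta\ge4s^2$, there are integer $s\times s$ matrices of norm at most $2^\beta$ such that

$$KD_R=N_R,\qquad D_LK=N_L,\qquad\det D_R\det D_L\ne0.$$

By Theorem 4.1 compute an integer matrix $\tilde K\equiv K\pmod q$ with $|\tilde K|\le q/2$. Let $\mathcal L$ be generated by the columns of

$$\begin{pmatrix}qI&\tilde K\\O&I\end{pmatrix}.$$

It consists of the integer pairs $(\mathbf v,\mathbf u)$ with $\mathbf v\equiv\tilde K\mathbf u\pmod q$. It contains the columns of $\binom{N_R}{D_R}$, so $\lambda_s(\mathcal L)\le2^{\beta+1}$. Theorem 2.1 with $r=2s$ yields $s$ independent vectors of $\mathcal L$ of norm at most $4s2^{2\beta}$.

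For each of them $D_L\mathbf v-N_L\mathbf u$ is divisible by $q$ and has norm at most $8s2^{3\beta}<q$. So it vanishes, and $\mathbf v=K\mathbf u$. Collect these vectors into matrices $N'$ and $D'$ with $N'=KD'$. Their independence makes $D'$ nonsingular, and Fact 2.1 gives $K=N'D'^{-1}$.

The lattice reduction costs $s^{2+o(1)}\tilde O(n\tau)$, and the last step costs $\tilde O(s^\omega n\tau)$. Since $\omega>2$, both are within (2.1). □

**Remark 5.1.** A subquadratic bound does not depend on the Appendix. The LLL algorithm of [NSV11] costs $O(r^{5+\epsilon}\beta+r^{\omega+1+\epsilon}\beta^{1+\epsilon})$. Using it with $s\approx n^{1/(7-\omega)}$ gives $O(n^{1.87})$ for $\omega=2.372$ and $\tau=O(\log n)$.

## 6 Solution of linear systems with the SMW recovery

*Proof of Theorem 1.1(b).* Put $Y'=A^TY$ and $S=I-V^TM^{-1}V$. Then $\det S=(\det A)^2/\det M\ne0$. The SMW formula for $A^TA=M-VV^T$ gives

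$$X^TA^{-1}Y=X^TM^{-1}Y'+(X^TM^{-1}V)\,S^{-1}\,(V^TM^{-1}Y'). \tag{6.1}$$

Theorem 5.1 computes all the projections of $M^{-1}$ that occur here. Only primes dividing $\det A\det M$ can be bad, so Fact 2.1 evaluates (6.1). □

**Algorithm 6.1. Solution of a Toeplitz-like linear system.**

INPUT: *a nonsingular short Toeplitz-like matrix $A$, a short vector $\mathbf b\ne\mathbf 0$, and a precision $L$.*

OUTPUT: *an approximation to $\mathbf x=A^{-1}\mathbf b$ with relative error at most $2^{-L}$.*

COMPUTATIONS:

1. *Form $V$ and $M$ as in (3.1).*
2. *Compute $\mathbf v=V^TA^{-1}\mathbf b$ exactly by part (b). Choose an integer $e$ such that $2^e$ is within a factor two of $1+\|\mathbf v\|$.*
3. *Approximate $\mathbf f=2^{-e}(A^T\mathbf b+V\mathbf v)$ and, by Lemma 2.2(b), $M^{-1}$. Do both to absolute error $2^{-L-cn\tau/s}$, for a large constant $c$.*
4. *Output $2^e$ times the product of the two approximations.*

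*Proof of Theorem 1.1(a).* We have $M\mathbf x=A^T\mathbf b+V\mathbf v$, so $\mathbf x=2^eM^{-1}\mathbf f$. By Theorem 3.1 and positive definiteness, the inverses of all leading blocks of $M$ have norm $2^{O(n\tau/s)}$. Thus Lemma 2.2(b) applies, and stages 3 and 4 cost $\tilde O(n^2\tau/s+nL)$.

Since $\|\mathbf f\|\le2^{O(\tau)}$, the output error is at most $2^{e-L-(c-O(1))n\tau/s}$. Moreover $\|\mathbf x\|\ge1/\|A\|$ and $\|\mathbf v\|\le\|V\|\,\|\mathbf x\|$, so $2^e\le2^{O(\tau)}\|\mathbf x\|$. A large $c$ gives the claim. □

## 7 Determinants via randomized additive preprocessing

Part (b) gives exactly the ratio $\det C/\det A$ for a short perturbation $C$ of $A$ of rank $s$. The difficulty lies in the common factor of the two determinants, which can have order $n\tau$ bits. We show that a random $C$ is well conditioned at the primes dividing $\det A$. That factor can then be found by elimination at low precision.

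### 7.1 The largest invariant factor

Let $e(A)$ be the least common denominator of the entries of $A^{-1}$. It has the same prime divisors as $\det A$.

**Lemma 7.1.** *For a nonsingular short Toeplitz-like $A$, one can compute $e(A)$ with high probability in $\tilde O(n^\gamma\tau)$ bit operations.*

*Proof.* Draw $n\times s$ matrices $X,Y$ with independent short columns as in Lemma 5.1. Compute $X^TA^{-1}Y$ and output the least common denominator of its diagonal.

The map $(\mathbf x,\mathbf y)\mapsto\mathbf x^TA^{-1}\mathbf y\bmod1$ is a perfect pairing between the cokernels of $A^T$ and $A$, which are groups of exponent $e(A)$. For uniform classes, the denominator of its value contains the full power of a prime $p$ in $e(A)$ with probability at least $(1-1/p)^2$. So the output is wrong with probability at most

$$2s/n^2+(3/4)^s+\sum_{p\ge3}(2/p)^s+o(1)=o(1).\qquad\square$$

### 7.2 Preconditioning at the primes dividing the determinant

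**Lemma 7.2.** *Let $\Phi$ be an integer polynomial of total degree $D$ that is nonzero modulo a prime $p$. Let $\xi$ have independent coordinates uniform in $\{1,\dots,N\}$. Then for every $k\ge1$,*

$$\Pr\{p\mid\Phi(\xi)\}\le D\Big(\frac1p+\frac1N\Big),\qquad\Pr\{p^{(k-1)D+1}\mid\Phi(\xi)\}\le D^2\Big(\frac1{p^k}+\frac1N\Big).$$

*Proof.* The first bound is the Schwartz–Zippel lemma [S80], since each residue has probability at most $1/p+1/N$.

For the second, take a monomial $x^{\mathbf a}$ of largest total degree among those whose coefficients are not divisible by $p$. The Hasse derivative $\partial^{\mathbf a}\Phi$ is a nonzero constant modulo $p$. For each of the at most $D$ indices $i$ with $a_i>0$, regard $f=\partial_1^{a_1}\cdots\partial_{i-1}^{a_{i-1}}\Phi$ as a polynomial in $x_i$, with the other variables set to their random values.

If $f\ne0$, it has at most $D$ roots in $\overline{\mathbb Q}_p$. The integers at distance less than $p^{-(k-1)}$ from a given root lie in one class modulo $p^k$. So, except with probability $D(p^{-k}+1/N)$, the value $\xi_i$ is at distance at least $p^{-(k-1)}$ from all the roots. In that case

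$$|\partial_i^{a_i}f(\xi_i)|_p\le p^{(k-1)a_i}|f(\xi_i)|_p.$$

This also holds if $f=0$. Chaining these inequalities gives $1\le p^{(k-1)D}|\Phi(\xi)|_p$. □

Let $\mathcal P$ be the set of primes dividing $3\det A$. The *$\mathcal P$-part* of an integer is its largest divisor composed of these primes. The prime 3 is included only to determine a sign later.

**Theorem 7.1.** *Let $A$ be nonsingular and short. Let $X,Y$ be $n\times s$ Toeplitz matrices whose defining entries are independent and uniform in $\{1,\dots,N\}$, $N=(n\tau)^3$. Put $C=A+YX^T$. With high probability $C$ is nonsingular and the $\mathcal P$-part of $e(C)$ has $\tilde O(n\tau/s)$ bits.*

*Proof.* Let $\delta_k$ be the gcd of the minors of order $k$ of $A$. The invariant factors $d_k=\delta_k/\delta_{k-1}$ satisfy $d_1\mid\dots\mid d_n$. Hence $d_{n-s}^{s+1}\le|\det A|$, and $d_{n-s}$ has $O(n\tau/s)$ bits.

Expand $\det C$ into products of minors of $YX^T$ and complementary minors of $A$. Only minors of $A$ of order at least $n-s$ occur. So $\Phi=\det C/\delta_{n-s}$ is an integer polynomial of degree at most $2s$ in the random entries. Its part of degree $2s$ is

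$$\sum_{|I|=|J|=s}\pm\frac{\det A_{I^c,J^c}}{\delta_{n-s}}\,\det Y_I\,\det X_J.$$

Write $Y=(y_{i-j})$ and $I=\{i_1<\dots<i_s\}$. In the lexicographic order that favors larger indices, $\det Y_I$ has the leading term $\pm y_{i_s-1}y_{i_{s-1}-2}\cdots y_{i_1-s}$, and this term determines $I$ (cf. [KS91]). Hence the products $\det Y_I\det X_J$ are linearly independent over every field. Their coefficients above have gcd one, so $\Phi$ is nonzero modulo every prime.

The same expansion shows that $\delta_{n-s-1}$ divides every minor of order $n-1$ of $C$. Therefore, if $C$ is nonsingular,

$$e(C)\ \text{ divides }\ d_{n-s}\,\Phi(X,Y).$$

We have $|\mathcal P|=O(n\tau)$. For each $p\in\mathcal P$ apply the second bound of Lemma 7.2 with the least $k$ such that $p^k\ge N$. With high probability, for all these primes the power of $p$ in $\Phi(X,Y)$ is at most $N^{2s}$. In particular $\Phi(X,Y)\ne0$.

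By the first bound, the expected number of $p\in\mathcal P$ dividing $\Phi(X,Y)$ is $O(s\log(n\tau))$. By Markov's inequality this number is at most $s\log^2(n\tau)$ with high probability. So the $\mathcal P$-part of $\Phi(X,Y)$ has $\tilde O(s^2)$ bits, and $s^2\le n/s$. □

### 7.3 Safe elimination with no pivoting

To apply Lemma 2.2(b) we must also control the leading blocks. A $p$-adically small Toeplitz perturbation does this, even for $p=2$.

**Lemma 7.3.** *Fix $F\in\mathbb Q_p^{k\times k}$ and $j\ge1$. Let $E$ be an integer Toeplitz matrix whose defining entries are independent and uniform modulo $p^j$. With probability at least $1-2p^{-j}$, the matrix $F+E$ is nonsingular and $p^j(F+E)^{-1}$ has entries in $\mathbb Z_p$.*

*Proof.* If the conclusion fails, some $\mathbf z\in\mathbb Z_p^k\setminus p\mathbb Z_p^k$ satisfies $(F+E)\mathbf z\in p^j\mathbb Z_p^k$. Call such a vector bad. It lies in $\mathcal M=\{\mathbf z\in\mathbb Z_p^k:F\mathbf z\in\mathbb Z_p^k\}$, which is a free module of rank $k$. Whether $\mathbf z$ is bad depends only on its class in $\mathcal M/p^j\mathcal M$, and there are $p^{jk}$ classes.

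For $\mathbf z\not\equiv\mathbf 0\pmod p$ the map $E\mapsto E\mathbf z$ is onto modulo $p$. Indeed, its transpose is multiplication by a nonzero polynomial. Hence $E\mathbf z$ is uniform modulo $p^j$, and the expected number of bad classes is at most one. But the unit multiples of one bad vector give at least $p^j/2$ bad classes. Apply Markov's inequality. □

### 7.4 The algorithm

**Algorithm 7.1. The exact determinant.**

INPUT: *a short Toeplitz-like matrix $A$.*

OUTPUT: $\det A$.

COMPUTATIONS:

1. *Apply Lemma 2.2(a) to $A^TA$ modulo a random prime $p\le(n\tau)^4$. If a leading minor vanishes, output $0$.*
2. *Draw $C=A+YX^T$ as in Theorem 7.1. Compute $\det C/\det A=\det(I+X^TA^{-1}Y)$ in lowest terms.*
3. *Compute $e(A)$ and $e(C)$. Let $m$ be three times the $\mathcal P$-part of $e(C)$.*
4. *Put $j=\lceil2\log_2n\rceil$. Draw a Toeplitz matrix $E$ with defining entries uniform in $\{0,\dots,m^j-1\}$. Apply Lemma 2.2(b) over $\mathbb Q_m$ to $C+m^2E$, with relative error at most $1/m$.*
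5. *Recover $\det C$ from the pivots and the ratio of stage 2. Output $\det A$.*

*Proof of Theorem 1.1(c).* Stage 1 outputs $0$ for every singular $A$. For a nonsingular $A$ all leading minors of $A^TA$ are positive, so with high probability the algorithm proceeds.

Stages 2 and 3 cost $\tilde O(n^\gamma\tau)$, by part (b), Fact 2.1 and Lemma 7.1. Here $C$ is short Toeplitz-like by Section 2.2. The $\mathcal P$-part of $e(C)$ equals $\gcd(e(C),(3e(A))^{2^h})$ for $h=O(\log(n\tau))$, and it is computed by repeated squaring modulo $e(C)$. By Theorem 7.1, $\log m=\tilde O(n\tau/s)$ with high probability.

Apply Lemma 7.3 to every leading block of $C/m^2$ and every prime $p\mid m$. The total failure probability is at most $2n\sum_pp^{-j}=o(1)$. Outside this event, the inverses of all leading blocks of $C+m^2E$ have entries of norm at most $m^{j+2}$. So stage 4 costs $\tilde O(n^2\tau/s)$.

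By the definition of $m$, the matrix $mC^{-1}$ has entries in $\mathbb Z_m$. Hence $\det(I+m^2C^{-1}E)\in1+m\mathbb Z_m$, and the pivots $\pi_i$ satisfy

$$\prod_{i=1}^n\pi_i\in(1+m\mathbb Z_m)\det C. \tag{7.1}$$

Choose $k=O(\log n)$ such that all $|\pi_i|,|\pi_i^{-1}|\le m^k$. By (7.1), the part of $\det C$ composed of primes dividing $m$ is

$$\prod_{i=1}^n\frac{\gcd(m^k\pi_i,\,m^{2k})}{m^k}.$$

This costs $\tilde O(n\log m)$ to compute.

A prime not dividing $m$ cannot divide both $\det A$ and $\det C$. So it occurs in $\det C$ to the same power as in the numerator of $\det C/\det A$. This determines $|\det C|$.

Finally $3\mid m$. Removing the powers of 3 from both sides of (7.1) and reducing modulo 3 determines the sign of $\det C$. The ratio of stage 2 now gives $\det A$. □

## Appendix

## A Recursive lattice reduction

We prove Theorem 2.1.

### A.1 Profiles

The *profile* of a basis is the sequence $\ell_i$ of the binary logarithms of its Gram–Schmidt norms. Its *drop* is $\max_{i\le j}(\ell_i-\ell_j)$. Adding multiples of earlier basis vectors to later ones does not change the profile.

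A *descent* is a unimodular change of two adjacent basis vectors $i,i+1$ that decreases $\ell_i$. It preserves $\ell_i+\ell_{i+1}$, and the new $\ell_i$ is at least the smaller of the two old values. Thus both new values lie between the old ones. Consequently, under descents:

- prefix sums and prefix maxima of the profile do not increase;
- suffix minima do not decrease;
- the drop does not increase, and if it is at most $D$, then no $\ell_i$ can later fall by more than $D$.

Call two positive definite quadratic forms *close* if their ratio lies in $[1-1/r,1+1/r]$. Closeness is preserved by a common change of basis, by restriction, and by taking Schur complements. Close forms have profiles that differ entrywise by at most $1/r$.

### A.2 The algorithm

Put $T=2^{\lceil\sqrt{\log_2r}\rceil+1}$. The procedure REDUCE$(R,\theta)$ receives a size-reduced triangular matrix $R$ of order $k$, a power of two. It returns a unimodular $W$ such that $RW$ has drop at most $\theta$. The top call has $k=r$ and $\theta=\beta$.

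*Case $k=2$.* If $\ell_1-\ell_2\le2$, return $I$. Otherwise return the transformation to a Gauss reduced basis. It can be computed in time nearly linear in the bit length [S91]. It decreases $\ell_1$ by more than $1/2$ and leaves a drop below one.

*Case $k>2$.* Divide the indices into $t=\min\{T,k\}$ consecutive blocks of size $w=k/t$, and start from $W=I$.

To *refresh*, compute a triangular $\tilde R$ with $\tilde R^T\tilde R$ close to $(RW)^T(RW)$. Then size-reduce $\tilde R$ and apply the same column operations to $W$.

To *visit $i$*, refresh and call REDUCE, with tolerance $\theta/(24T)$, on the diagonal submatrix of $\tilde R$ formed by blocks $i$ and $i+1$. Apply the result to the corresponding columns of $W$.

A *round* consists of three sweeps through $i=1,\dots,t-1$: forward, backward, and forward again. Perform $O(t^2\log r)$ rounds, refresh, and return $W$.

The depth of the recursion is $h\le\lceil\sqrt{\log_2r}\rceil$. So all tolerances are at least $\beta/(24T)^h=\beta/r^{1+o(1)}$, which is at least $2$. The profile within any call differs by at most $h/r<1/8$ from the corresponding part of the profile of each of its ancestors. Therefore every nontrivial step of order two is a true descent in all the ancestors.

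### A.3 Correctness

Argue by induction on $k$. After visit $i$, the drop within blocks $i$ and $i+1$ is at most $\delta=\theta/(12T)$, allowing for the approximation.

**Lemma A.1.** *If the drop is at most $D$, where $D\ge\theta$, then after $8t^2$ rounds it is at most $D/2$.*

*Proof.* Let $\Pi$ be the sum of the prefix sums of the profile at the $t-1$ block boundaries. It can decrease in total by at most $\sum_{i<t}iwD\le t^2wD/2$. So in one of the rounds it decreases by at most $wD/16$. Consider that round.

Let $a_i$ be the average of the profile over block $i$. Each prefix sum is monotone and affects two averages. Hence the total variations of all the $a_i$ during the round sum to at most $D/8$. Right after visit $i$ we have $a_i\le a_{i+1}+\delta$. Therefore, for $i\le j$, and with the two sides taken at any two moments of the round,

$$a_i\le a_j+(j-i)\delta+D/8. \tag{A.1}$$

Put $\varepsilon=t\delta+D/8\le5D/24$.

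In the first sweep, visit $l$ leaves every entry of block $l$ at most $a_{l+1}+\delta$, and the sweep does not touch this block again. By (A.1) and the monotonicity of prefix maxima, for the rest of the round all entries in the blocks before $i$ are at most $a_i+\varepsilon$. Symmetrically, after the backward sweep all entries in the blocks after $i+1$ are at least $a_{i+1}-\varepsilon$.

Now consider the moment after visit $i$ in the third sweep. The maximum over block $i$ exceeds the minimum over block $i+1$ by at most $\delta$. So the maximum over blocks $1,\dots,i$ exceeds the minimum over the remaining blocks by at most $\delta+2\varepsilon<D/2$. This bound persists.

At the end of the round the drop inside each single block is at most $\delta$. So the whole drop is at most $D/2$. □

All profiles lie in an interval $[-1,O(\beta)]$. Hence $O(\log r)$ applications of the lemma reach the tolerance $\theta$.

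At the top level, the final size reduction makes the $i$th basis vector have norm at most $r2^{\max_{j\le i}\ell_j}$. Any $i$ independent lattice vectors include one that involves a basis vector of index at least $i$. Therefore $\lambda_i\ge2^{\min_{j\ge i}\ell_j}$. Since the drop is at most $\beta$, the norm bound of Theorem 2.1 follows.

### A.4 The cost

A size-reduced triangular matrix with a profile in $[-1,O(\beta)]$ has norm $2^{O(\beta)}$, and its inverse has norm $2^{O(r)}$. So after each refresh, and in particular on return, $W$ and $W^{-1}$ have $O(\beta)$-bit entries. The constant does not depend on the depth.

It follows that every Gram matrix to be factored has condition number $2^{O(\beta)}$. Cholesky factorization with $O(\beta)$ bits then gives a close form [H02, Chapter 10]. Size reduction is performed column by column, using the columns already reduced. Each subtraction at most doubles the largest ratio $|\tilde R_{ij}|/\tilde R_{ii}$ in the current column, so the numbers keep $O(\beta)$ bits. A visit thus costs $\tilde O(k^3\beta)$, apart from its recursive call.

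A call of order $k$ makes $O(t^3\log r)$ calls of order $2k/t$. So there are at most $(r/k)^3O(\log r)^h$ calls of order $k$, and each spends $\tilde O(T^3k^3\beta)$ bit operations of its own. Both $T^3$ and $O(\log r)^h$ are $r^{o(1)}$. The total is $r^{3+o(1)}\tilde O(\beta)$. □
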